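\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{obs}[lem]{Observation}

\title{A Short Analysis of Combinatorial Coflow Scheduling with Precedence Constraints in Identical Parallel Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the minimization of the total weighted completion time of coflows with precedence constraints on $m\geq 2$ identical network cores. Suppose that port loads do not decrease and weights do not increase along precedence arcs. For such instances, Chen gave a combinatorial flow-level algorithm with approximation ratio $4\chi+2-\frac{2}{m}$, or $4\chi+1-\frac{2}{m}$ without release times, where $\chi$ is the number of coflows on a longest precedence path. We prove this result with two short lemmas and improve the first ratio to $4\chi+1$. The coflows are ordered without looking at release times, and the proof needs no linear program, no dual and no threshold parameter. The same lemmas give Chen's bounds for coflow-level scheduling and for multi-stage jobs. A separate extension, based on minimum cuts, removes the assumptions on loads and weights. For a single core our ratios are $4\chi+1$ and $4\chi$, one more than the values of Chen's formulas at $m=1$, and we show that Chen's algorithm does not attain those values.
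\end{abstract}

\section{Introduction}\label{sec:intro}
A data-parallel application alternates between computing and communicating, and a computing stage often has to wait for a whole group of transfers. Such a group is called a coflow~\cite{CS12}. Dependencies between the stages impose precedence constraints on the coflows. In a large data center, the traffic may also be spread over several identical network cores.

The goal considered here is to minimize the total weighted completion time of the coflows. In flow-level scheduling each flow chooses its own core, whereas in coflow-level scheduling one core carries an entire coflow. Chen~\cite{Chen23b} gave combinatorial algorithms for both problems. The main result of that paper (Theorems 3.7 and 3.8) is the flow-level guarantee for instances with topology-dependent workload sizes (TDWS) and topology-dependent weights (TDW). These two monotonicity conditions are defined in Section~\ref{sec:prelim}. We give a short, self-contained proof of that guarantee for parallel networks, that is, for $m\geq2$ cores. Table~\ref{tab:results} compares the ratios.

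\begin{table}[!ht]
\caption{Ratios of combinatorial algorithms for $m\geq 2$ cores and arbitrary release times}
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Model & TDWS & TDW & Chen~\cite{Chen23b} & This paper & \\ \hline\hline
flow-level & $\surd$ & $\surd$ & $4\chi+2-2/m$ & $4\chi+1$ & Thm~\ref{thm:main}\\ \hline
flow-level & $\surd$ & & $4R\chi+R+1-2/m$ & $4R\chi+1$ & Thm~\ref{thm:R}\\ \hline
coflow-level & $\surd$ & $\surd$ & $4m\chi+1$ & $4m\chi+1$ & Thm~\ref{thm:coflow}\\ \hline
coflow-level & $\surd$ & & $4Rm\chi+R$ & $4Rm\chi+1$ & Thm~\ref{thm:coflow}\\ \hline
multi-stage jobs & & & $O(\chi)$ & $4\chi+1$ & Thm~\ref{thm:jobs}\\ \hline
flow-level & & & -- & $4\chi+1$ & Thm~\ref{thm:general}\\ \hline
coflow-level & & & -- & $4m\chi+1$ & Thm~\ref{thm:general}\\ \hline
\end{tabular}
\label{tab:results}
\end{table}

\subsection{Related Work}
Coflow scheduling contains the concurrent open shop problem. That problem is $\mathcal{NP}$-hard to approximate within $2-\epsilon$~\cite{SS13}, and Mastrolilli \textit{et al.}~\cite{MQSSU10} gave a primal-dual $2$-approximation for it. For one core and no precedence constraints, Ahmadi \textit{et al.}~\cite{AKPY20} and Shafiee and Ghaderi~\cite{SG18} obtained ratio $5$ with release times and $4$ without. Sincronia~\cite{Sincronia} reaches ratio $4$ without release times by combining the primal-dual order with greedy transmission. By rounding linear programs, Rohwedder and Schnaars~\cite{RS25} lowered the two ratios to $4.36$ and $3.415$, and Cherniavskii \textit{et al.}~\cite{Cher26} lowered them to $3.17$ and $2.77$.

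For parallel cores with precedence constraints, Chen~\cite{Chen22} first obtained the ratios $(6-\frac2m)\chi$ and $(5-\frac2m)\chi$. That algorithm solves a linear program with exponentially many constraints. The combinatorial algorithm of~\cite{Chen23b} extends the primal-dual scheme of~\cite{AKPY20,Chen23a}. It maintains three families of dual variables and chooses between two kinds of steps by comparing a release time with a threshold. Its analysis passes through a seven-part observation and four lemmas, and then optimizes the threshold. We know of no other proof of its main theorem.

\subsection{Our Contributions}
The simplification comes from keeping release times out of the ordering. The analysis in~\cite{Chen23b} charges each coflow for the largest release time among all coflows listed before it, so the order has to control that quantity. In a preemptive schedule, however, an unreleased coflow blocks no port. A coflow therefore needs to pay only for one release time and the flow sizes along one precedence path, and every feasible schedule pays for these too. The order is left to control port loads alone. This gives the following results.

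\begin{itemize}
\item Under TDWS and TDW, we prove the flow-level ratio $4\chi+1$, and the ratio $4\chi+\max\{0,1-\frac2m\}$ without release times. For $m\geq2$ this implies the main theorem of~\cite{Chen23b}. The proof occupies Section~\ref{sec:analysis} and relies on no outside result.
\item The other bounds of~\cite{Chen23b} in Table~\ref{tab:results} follow from the same lemmas in a few lines each.
\item With minimum cuts, the ratios proved under TDWS and TDW extend to all instances. This extension is not needed for the first two items.
\end{itemize}

The ingredients are known. Our ordering rule is that of Mastrolilli \textit{et al.}~\cite{MQSSU10} with a tie-break, and we read their dual solution as a decomposition of the weights, as in the local-ratio method~\cite{BE85}. The idea that TDWS and TDW make such a rule respect precedence is from~\cite[Lemma 3.4]{Chen23b}. The list scheduler is Chen's, which builds on~\cite{SG18}. The argument along a precedence path goes back to Graham~\cite{Graham66}. Without precedence constraints, charging a coflow for its own release time alone appears, for example, in~\cite{EPSA19}. Our contribution is to show that these ingredients suffice.

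The theorems of~\cite{Chen23b} are printed without the condition $m\geq2$. At $m=1$ the two main ratios would read $4\chi$ and $4\chi-1$. We do not prove these values; we obtain $4\chi+1$ and $4\chi$. The proof in~\cite{Chen23b} also needs $m\geq2$, because its Lemma 3.3 multiplies an inequality by $1-\frac2m$. Appendix~\ref{app:single} shows that the algorithm of~\cite{Chen23b} in fact exceeds both values on a single core.

\subsection{Organization}
Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:flow} proves the main theorem. Sections~\ref{sec:coflow} and~\ref{sec:jobs} treat coflow-level scheduling and multi-stage jobs. Section~\ref{sec:general} removes TDWS and TDW, and Section~\ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}
There are $m$ cores, each an $N\times N$ switch with input ports $\mathcal I$ and output ports $\mathcal J$. The letter $p$ stands for a port of either kind. The set $\mathcal K$ contains $n$ coflows. Coflow $k$ has a rational weight $w_k>0$, a rational release time $r_k\geq0$, and a nonempty set of flows. Flow $(i,j,k)$ sends a positive integer amount $d_{i,j,k}$ of data from input $i$ to output $j$. Each flow is assigned to one core, where it is transmitted at rate $1$ and may be preempted. On each core, a port serves at most one flow at a time. The completion time $C_k$ is the time at which the last flow of $k$ finishes.

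The precedence constraints form a directed acyclic graph $(\mathcal K,E)$ whose longest path has $\chi$ coflows. No flow of $k$ may be transmitted before the \emph{ready time}
\[
\rho_k=\max\bigl(\{r_k\}\cup\{C_{k'}:(k',k)\in E\}\bigr).
\]
The objective is to minimize $\sum_k w_kC_k$. We write $C_k^*$ and $\rho_k^*$ for the completion and ready times in an arbitrary fixed feasible schedule. In the proofs of the theorems, this schedule is taken to be optimal.

Let $L_{p,k}$ be the total size of the flows of coflow $k$ at port $p$. For $S\subseteq\mathcal K$, put
\[
L_p(S)=\sum_{k\in S}L_{p,k},\qquad \Lambda(S)=\max_p L_p(S).
\]
A port that attains this maximum is a \emph{bottleneck} of $S$. Once the coflows are numbered, $S_k$ denotes $\{1,\ldots,k\}$. Let $R=\max_kw_k/\min_kw_k$. The two conditions of~\cite{Chen23b} are
\begin{align}
L_{p,k'}&\leq L_{p,k} &&\text{for all $(k',k)\in E$ and all ports $p$,}\tag{TDWS}\\
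w_{k'}&\geq w_k &&\text{for all $(k',k)\in E$.}\tag{TDW}
\end{align}
To treat instances with and without release times together, define for each integer $c\geq1$
\[
\theta_c=\begin{cases}\max\{0,1-\frac2c\}&\text{if all release times are zero,}\\ 1&\text{otherwise.}\end{cases}
\]

\section{Approximation Algorithm for the Flow-level Scheduling Problem}\label{sec:flow}
Algorithm~\ref{alg:order} orders the coflows from last to first. In each iteration it lowers the weights in proportion to the loads at a bottleneck, until some weight reaches zero. We then renumber the coflows so that $\sigma(k)=k$. Algorithm~\ref{alg:list} turns the order into a schedule on $c\leq m$ of the cores. The theorems of this section use $c=m$.

\begin{algorithm}[!ht]
\caption{Bottleneck Ordering}\label{alg:order}
\begin{algorithmic}[1]
\STATE $S\leftarrow\mathcal K$, and $\hat w_k\leftarrow w_k$ for all $k$
\FOR{$t=n,n-1,\ldots,1$}
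\STATE $p_t\leftarrow$ a bottleneck of $S$
\STATE $\beta_t\leftarrow\min\{\hat w_k/L_{p_t,k}: k\in S,\ L_{p_t,k}>0\}$
\STATE $\hat w_k\leftarrow\hat w_k-\beta_tL_{p_t,k}$ for all $k\in S$\label{line:subtract}
\STATE $\sigma(t)\leftarrow$ a coflow $k\in S$ with $\hat w_k=0$ and no successor in $S$\label{line:pick}
\STATE $S\leftarrow S\setminus\{\sigma(t)\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!ht]
\caption{List Scheduling on $c$ Cores}\label{alg:list}
\begin{algorithmic}[1]
\STATE list all flows by increasing coflow number, in any order within a coflow
\FOR{each flow $(i,j,k)$ in list order}
\STATE assign it to a core $h\in\{1,\ldots,c\}$ that minimizes $load(i,h)+load(j,h)$, where $load(p,h)$ is the total size of the flows at port $p$ already assigned to $h$
\ENDFOR
\FOR{each moment at which a coflow is released or a flow finishes}
\STATE interrupt all transmissions and scan the unfinished flows of ready coflows in list order
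\STATE start each scanned flow whose two ports are still free on its core
\ENDFOR
\end{algorithmic}
\end{algorithm}

Both algorithms are deterministic and combinatorial, and they run in polynomial time. Given the loads, Algorithm~\ref{alg:order} uses $O(n(n+N))$ arithmetic operations. Its numbers have polynomial length, since each iteration multiplies the common denominator of the $\hat w_k$ by one integer load. Algorithm~\ref{alg:list} scans the list once per release or flow completion.

\subsection{Analysis}\label{sec:analysis}
We first record what the capacity of a port forces on every schedule.

\begin{obs}[a weak form of the inequalities in~\cite{HSSW97}]\label{obs:capacity}
For every port $p$ and every $S\subseteq\mathcal K$, we have $L_p(S)^2\leq 2m\sum_{k\in S}L_{p,k}C_k^*$.
\end{obs}
\begin{proof}
At most $mC_k^*$ units of data pass through port $p$ by time $C_k^*$. Hence
\[
L_p(S)^2\leq2\sum_{k\in S}L_{p,k}\sum_{\ell\in S:\,C_\ell^*\leq C_k^*}L_{p,\ell}\leq2m\sum_{k\in S}L_{p,k}C_k^*.\qedhere
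\]
\end{proof}

\begin{lem}\label{lem:order}
If TDWS and TDW hold, then Algorithm~\ref{alg:order} returns a topological order, and in this order
\begin{equation}\label{eq:order}
\sum_k w_k\Lambda(S_k)\leq2m\sum_kw_kC_k^*.
\end{equation}
\end{lem}
\begin{proof}
By the choice of $\beta_t$, line~\ref{line:subtract} keeps all $\hat w_k$ nonnegative and leaves $\hat w_k=0$ for some $k\in S$. In particular, every $\beta_t$ is nonnegative. For each arc $(k',k)$ inside $S$, the inequality $\hat w_{k'}\geq\hat w_k$ holds initially by TDW. It persists because, by TDWS, $k$ loses at least as much weight as $k'$. So if a coflow has $\hat w=0$, then so do its successors in $S$. Among the coflows of $S$ with $\hat w=0$, the last one in a fixed topological order is therefore a valid choice in line~\ref{line:pick}. That line guarantees that the output order is topological.

Iteration $t$ works on $S=S_t$, and coflow $k$ leaves with $\hat w_k=0$. Thus $w_k=\sum_{t\geq k}\beta_tL_{p_t,k}$. Moreover, $\Lambda(S_k)\leq\Lambda(S_t)=L_{p_t}(S_t)$ for $k\leq t$. Together with Observation~\ref{obs:capacity}, this gives
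\begin{align*}
\sum_kw_k\Lambda(S_k)=\sum_t\beta_t\sum_{k\leq t}L_{p_t,k}\Lambda(S_k)
&\leq\sum_t\beta_tL_{p_t}(S_t)^2\\
&\leq2m\sum_t\beta_t\sum_{k\leq t}L_{p_t,k}C_k^*=2m\sum_kw_kC_k^*.\qedhere
\end{align*}
\end{proof}

\begin{lem}\label{lem:list}
If the coflows are numbered in any topological order, then the schedule of Algorithm~\ref{alg:list} on $c$ cores satisfies $C_k\leq\frac{2\chi}{c}\Lambda(S_k)+\theta_cC_k^*$ for every $k$.
\end{lem}
\begin{proof}
Let $\chi_k\leq\chi$ be the number of coflows on a longest path ending at $k$. We prove the bound with $\chi_k$ in place of $\chi$, by induction on $k$.

Let $f=(i,j,k)$ be the last flow of $k$ to finish, and let $d$ be its size. Just before $f$ is assigned, the sum of $load(i,h)+load(j,h)$ over all cores $h$ is at most $2(\Lambda(S_k)-d)$. The chosen core contributes at most a $\frac1c$ fraction of this sum. At every moment between $\rho_k$ and $C_k$, that core transmits either $f$ or an earlier flow of the list that uses $i$ or $j$. Therefore
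\begin{equation}\label{eq:wait}
C_k\leq\rho_k+d+\frac2c\bigl(\Lambda(S_k)-d\bigr)\leq\rho_k+\frac2c\Lambda(S_k)+\theta_cd.
\end{equation}
We also have
\begin{equation}\label{eq:ready}
\rho_k\leq\frac{2(\chi_k-1)}{c}\Lambda(S_k)+\theta_c\rho_k^*.
\end{equation}
If $\rho_k=r_k$, this holds because $r_k\leq\rho_k^*$ and either $r_k=0$ or $\theta_c=1$. If $\rho_k=C_{k'}$ for an arc $(k',k)$, it follows from the induction hypothesis, since $k'<k$, $\chi_{k'}\leq\chi_k-1$ and $C_{k'}^*\leq\rho_k^*$. Now substitute~\eqref{eq:ready} into~\eqref{eq:wait} and use $\rho_k^*+d\leq C_k^*$.
\end{proof}

\begin{thm}\label{thm:main}
If TDWS and TDW hold, then Algorithms~\ref{alg:order} and~\ref{alg:list} form a deterministic, combinatorial, polynomial time $(4\chi+\theta_m)$-approximation for flow-level scheduling. For $m\geq2$, the ratio is $4\chi+1\leq4\chi+2-\frac2m$ with release times and $4\chi+1-\frac2m$ without them.
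\end{thm}
\begin{proof}
By Lemma~\ref{lem:list} with $c=m$, followed by Lemma~\ref{lem:order},
\[
\sum_kw_kC_k\leq\frac{2\chi}{m}\sum_kw_k\Lambda(S_k)+\theta_m\sum_kw_kC_k^*\leq(4\chi+\theta_m)\sum_kw_kC_k^*.\qedhere
\]
\end{proof}

This completes the proof of the main theorem. Its companion for arbitrary weights needs no new algorithm.

\begin{thm}\label{thm:R}
If TDWS holds, then flow-level scheduling has a deterministic, combinatorial, polynomial time $(4R\chi+\theta_m)$-approximation.
\end{thm}
\begin{proof}
Run Algorithm~\ref{alg:order} with all weights set to $1$, so that TDW holds. Lemma~\ref{lem:order} applies to every feasible schedule, including one that is optimal for the true weights. Hence
\begin{equation}\label{eq:R}
\sum_kw_k\Lambda(S_k)\leq\bigl(\max_kw_k\bigr)\cdot2m\sum_kC_k^*\leq2mR\sum_kw_kC_k^*.
\end{equation}
Use~\eqref{eq:R} in place of~\eqref{eq:order} in the preceding proof.
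\end{proof}

\section{Approximation Algorithm for the Coflow-level Scheduling Problem}\label{sec:coflow}
Each coflow must now stay on one core. The guarantees of~\cite{Chen23b} for this problem are already met by a schedule that uses a single core.

\begin{thm}\label{thm:coflow}
Coflow-level scheduling has a deterministic, combinatorial, polynomial time algorithm with ratio $4m\chi+\theta_1$ if TDWS and TDW hold, and one with ratio $4Rm\chi+\theta_1$ if TDWS holds. Here $\theta_1$ is $1$ with release times and $0$ without them.
\end{thm}
\begin{proof}
Order the coflows as in Theorem~\ref{thm:main} or Theorem~\ref{thm:R}, and run Algorithm~\ref{alg:list} with $c=1$. The result is a coflow-level schedule, and $C_k\leq2\chi\Lambda(S_k)+\theta_1C_k^*$ by Lemma~\ref{lem:list}. Multiply by $w_k$, sum over $k$, and apply~\eqref{eq:order} or~\eqref{eq:R}.
\end{proof}

\section{Coflows of Multi-stage Jobs Scheduling Problem}\label{sec:jobs}
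In this flow-level variant, the coflows are partitioned into jobs, and every arc joins two coflows of the same job. The weights belong to the jobs, and a job completes when its last coflow does. Neither TDWS nor TDW is assumed.

\begin{thm}\label{thm:jobs}
There is a deterministic, combinatorial, polynomial time $(4\chi+\theta_m)$-approximation for the total weighted completion time of multi-stage jobs.
\end{thm}
\begin{proof}
Regard each job as a single item whose load at a port is the total load of its coflows. The proofs of Observation~\ref{obs:capacity} and Lemma~\ref{lem:order} apply to these items unchanged. Since no arc joins two jobs, TDWS and TDW hold vacuously. Algorithm~\ref{alg:order} therefore numbers the jobs so that $\sum_tw_t\Lambda(A_t)\leq2m\sum_tw_tC_t^*$, where $A_t$ is the set of coflows in the first $t$ jobs.

List the coflows job by job, topologically within each job, and run Algorithm~\ref{alg:list} with $c=m$. A coflow $k$ of job $t$ has $S_k\subseteq A_t$ and $C_k^*\leq C_t^*$. By Lemma~\ref{lem:list}, job $t$ completes by time $\frac{2\chi}{m}\Lambda(A_t)+\theta_mC_t^*$. Multiply by $w_t$ and sum over $t$.
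\end{proof}

\section{Arbitrary Workload Sizes and Weights}\label{sec:general}
TDWS and TDW were used only to find a coflow in line~\ref{line:pick} of Algorithm~\ref{alg:order}. Without them, we remove a whole set of coflows at once. Each round performs one step of Sidney's decomposition~\cite{Sidney75} at the current bottleneck. That decomposition also underlies the single-machine $2$-approximations of~\cite{CM99,MQW03}.

Call $V\subseteq S$ \emph{closed in $S$} if no arc leads from $V$ to $S\setminus V$, and write $\hat w(V)=\sum_{k\in V}\hat w_k$. Start with $S=\mathcal K$ and $\hat w=w$, and repeat the following round until $S$ is empty.
\begin{enumerate}
\item Take a bottleneck $p$ of $S$. Among the sets $U$ closed in $S$ with $L_p(U)>0$, choose one that minimizes $\beta=\hat w(U)/L_p(U)$.
\item Subtract $\beta L_{p,k}$ from $\hat w_k$ for every $k\in S$. Individual weights may become negative.
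\item Put $U$ in the last free positions, in topological order, and delete it from $S$.
\end{enumerate}

\subsection{Analysis}
We use one outside result, due to Picard~\cite{Picard76}: in a directed graph with rational vertex weights of either sign, a closed set of minimum weight can be found by one minimum cut computation.

\begin{lem}\label{lem:general}
On every instance, this procedure runs in polynomial time and returns a topological order that satisfies~\eqref{eq:order}.
\end{lem}
\begin{proof}
The order is topological because each $U$ is closed. We claim that $\hat w(V)\geq0$ for every $V$ closed in $S$, at all times. This holds initially. Step~2 preserves it by the minimality of $\beta$, and makes $\hat w(U)=0$. Step~3 preserves it too: if $V$ is closed in $S\setminus U$, then $V\cup U$ is closed in $S$ and has the same weight. In particular, $\beta\geq0$ in every round.

Let $T_t,U_t,p_t,\beta_t$ be the values of $S,U,p,\beta$ in step~1 of round $t$, and let $z_k$ be the value of $\hat w_k$ when $k$ is deleted. Then
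\[
w_k=z_k+\sum_{t:\,k\in T_t}\beta_tL_{p_t,k}.
\]
For $k\in U_t$, put $D_k=\Lambda(T_t)\geq\Lambda(S_k)$. Since $z$ sums to zero on each $U_t$, we have $\sum_kz_kD_k=0$. For every $\tau\geq0$, the set $\{k\in U_t:C_k^*>\tau\}$ is closed in $T_t$, so $z$ has a nonnegative sum on it. Integrating over $\tau$ and summing over $t$ gives $\sum_kz_kC_k^*\geq0$. Finally, $D_k\leq L_{p_t}(T_t)$ for all $k\in T_t$. By Observation~\ref{obs:capacity},
\[
\sum_kw_kD_k=\sum_t\beta_t\sum_{k\in T_t}L_{p_t,k}D_k\leq\sum_t\beta_tL_{p_t}(T_t)^2\leq2m\sum_k(w_k-z_k)C_k^*\leq2m\sum_kw_kC_k^*.
\]
This proves~\eqref{eq:order}.

For the running time, let $W=\sum_kw_k$. The set $S$ is a candidate in step~1, so $\beta L_p(S)\leq\hat w(S)\leq W$. A round therefore changes each $\hat w_k$ by at most $W$. It multiplies their common denominator $Q$ by the integer $L_p(U)$, so all numbers have polynomial length. Distinct ratios in step~1 differ by at least $\delta=1/(QL_p(S)^2)$. For a given $x\geq0$, one minimum cut finds a closed set $V$ that minimizes $\hat w(V)-xL_p(V)$, and this minimum is negative exactly when $x>\beta$. Bisection on $[0,W+1]$ thus finds an $x\in(\beta,\beta+\delta)$ with polynomially many cuts. The minimizer for this $x$ has $L_p(V)>0$ and ratio less than $x$, so its ratio is $\beta$.
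\end{proof}

\begin{thm}\label{thm:general}
For arbitrary workload sizes and weights, there are deterministic, combinatorial, polynomial time algorithms with ratio $4\chi+\theta_m$ for flow-level scheduling and ratio $4m\chi+\theta_1$ for coflow-level scheduling.
\end{thm}
\begin{proof}
Replace Lemma~\ref{lem:order} by Lemma~\ref{lem:general} in the proofs of Theorems~\ref{thm:main} and~\ref{thm:coflow}.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}
The flow-level ratio $4\chi+1$ has two sources. Waiting for occupied ports costs at most $4\chi$ times the optimum, and this is the only cost that the order has to control. Release times and transmission times along a precedence path together cost at most one further optimum. We leave open whether a combinatorial algorithm can reach the ratio $4\chi$ on a single core, or $4\chi-1$ there without release times.

\appendix
\section{The Single-core Case}\label{app:single}
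For $m=\chi=1$, the formulas of~\cite[Theorems 3.7 and 3.8]{Chen23b} equal $4$ with release times and $3$ without them. We show that the algorithm of that paper exceeds both. In this case it orders the coflows as Algorithm~\ref{alg:order} does, except in iterations where some remaining release time exceeds $\Lambda(S)/2$. It then runs Algorithm~\ref{alg:list}, listing the flows of each coflow by non-increasing size.

Let $s\geq4$ be even and let $q=s^2$. For $g=1,\ldots,q+2$, create two coflows $a_g$ and $b_g$. Both are released at time $0$ if $g\leq q/2$, and at time $q/2$ otherwise. One input-output link is shared by all the $a_g$. Every other port named below is private to the pair $g$.
\begin{itemize}
\item Coflow $a_g$ has weight $1$, a unit flow on the shared link, and a unit flow from $i$ to $j$.
\item Coflow $b_g$ has weight $1/q$ and a flow of size $q$ from $i$ to $x$. For each $e=1,\ldots,s$, it also has a flow of size $q-s$ from $u_e$ to $v_e$ and a flow of size $s$ from $u_e$ to $j$.
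\end{itemize}
The shared ports have load $q+2$, the ports $i$ and $j$ have load $q+1$, and all other ports have load at most $q$.

While some $b_g$ remains, we have $\Lambda(S)\geq q$, so no exceptional iteration occurs. The first iteration uses a shared port and reduces the weight of every $a_g$ to zero. While $a_g$ and $b_g$ both remain, the only ports of $b_g$ that can be a bottleneck are $i$ and $j$. At these ports $a_g$ is selected, since $b_g$ still has positive weight. Hence $b_g$ precedes $a_g$ in the list.

Measure time from the release of the pair. Coflow $b_g$ occupies $i$ during $[0,q]$ and $j$ during $[q-s,2q-s]$. So $a_g$ finishes more than $2q-s$ after its release, and the total cost is at least
\[
(q+2)(2q-s)+\frac{q^2}{4}=\Bigl(\frac94-o(1)\Bigr)q^2\qquad(s\to\infty).
\]
Sending each $a_g$ during $[g-1,g]$, and all the $b_g$ in parallel afterwards, costs $(\frac12+o(1))q^2$. The ratio is therefore at least $\frac92-o(1)$. With all release times set to zero, the same argument gives a ratio of at least $4-o(1)$.

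\end{document}
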